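\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{Submodular Task Allocation Without Resets:\\ Tight Dynamic Regret Against Centralized Policies}
\author{Claude}
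\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ (2026) prove a dynamic $1/2$-regret bound of order $\sqrt{(1+\cP_T)T}$ for online multi-agent task allocation with submodular utilities. Their benchmark is the best joint action at the state that the learner has reached. The resulting long-horizon guarantee contains an occupancy-mismatch term that can cancel almost all of it. We remove this term when the agents have independent, steerable dynamics and the tasks are exogenous but otherwise adversarial. On a single trajectory, with no resets and no mixing assumption, a decentralized algorithm earns a $1-1/e$ fraction of the value of every centralized policy, even one that knows all future tasks. For a system of fixed size the additive loss is $O(1+\cP_T)$, where $\cP_T$ is now the path length of that policy's state-action marginals. For each fixed ratio below $1-1/e$, we determine the minimax loss as $\Theta(BD(N+\cP_T)\log m)$ over a wide parameter range. Here $N$ counts agents, $m$ counts local state-action pairs, $D$ is a steering time, and $B$ bounds marginal gains. With unknown dynamics and difference rewards for executed actions only, the loss is $O(\log T+\cP_T)$. Agents that do not observe one another's states cannot guarantee a larger constant ratio, whatever their computational power.
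\end{abstract}

\section{Introduction}\label{sec:intro}

Mobile sensors that cover a region earn a utility with diminishing returns, because nearby sensors see the same things. They also face a control problem, because each move determines where a sensor can be later. Liu et al.~\cite{liu} model both features in a system that agents may join and leave. Their main result \cite[Theorem~2]{liu} concerns SubMAPG-$x$, which is projected gradient ascent on the Partition Multilinear Extension (PME). With a tuned step size, its dynamic $1/2$-regret is $O(\sqrt{(1+\cP^{\rm st}_T)T})$, where $\cP_T^{\rm st}$ is the expected Euclidean path length of the stagewise optimal marginals. For the cumulative utility $J$ they deduce \cite[Corollary~2]{liu}
\begin{equation}\label{eq:old}
J(\pi)\ \ge\ \tfrac12J^\star-\tfrac12\Delta_T^{\rm occ}(\pi)-O\Big(\sqrt{(1+\cP_T^{\rm st})T}\Big).
\end{equation}
The term $\Delta_T^{\rm occ}$ measures how much better the states of an optimal policy are than those of the learner.

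This term is not an artifact of the proof. Take one agent that can stay or move between two sites. Staying pays a small $\beta>0$ at the initial site and $1$ at the other, and moving pays nothing. SubMAPG-$x$ initialized at ``stay'' never moves. It is stagewise optimal in every round and has $\cP_T^{\rm st}=0$, yet it earns $\beta T$ while $J^\star\ge T-1$. No improvement of the ratio or rate in stagewise regret excludes this behavior. We therefore ask:

\emph{Can decentralized agents, learning on one uninterrupted trajectory under changing submodular utilities, compete with a centralized policy evaluated on its own trajectory?}

There are three obstacles. A centralized policy correlates its agents, so its value is not a value of the PME. An agent cannot draw its position afresh from a new distribution, so each learning step costs travel time. Finally, the comparator's marginals need not be stationary, so the learner may be unable to hold them.

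We optimize the PME over stationary state-action \emph{flows}, and let each agent follow a virtual copy of itself whose law tracks the current flow. The key estimate is that the square root of the PME is Lipschitz in Hellinger distance. Both the learning steps and the lag behind the virtual copy are small in that distance. Travel therefore costs a small fraction of the utility earned, rather than an amount that grows with $T$. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item For known dynamics, we replace \eqref{eq:old} by
\[
J(\pi)\ \ge\ (1-1/e)\,J(\pi')-O\big(1+\cP_T(\pi')\big)\qquad\text{for every centralized policy }\pi'
\]
(Theorem~\ref{thm:main}). The algorithm knows neither $T$ nor $\cP_T$. Under slowly varying utilities it competes with $J^\star$ without any path-length condition (Corollary~\ref{cor:opt}).
\item For unknown dynamics we obtain the same ratio with loss $O(\log T+\cP_T)$, evaluating the utility only on subsets of the executed joint action (Theorem~\ref{thm:pg}).
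\item For fixed ratios below $1-1/e$, the additive term in Theorem~\ref{thm:main} is optimal up to a constant, including its logarithm (Theorem~\ref{thm:lower}). The ratio is optimal for decentralized execution (Theorem~\ref{thm:ratio}).
\end{enumerate}
These results assume more structure than \cite{liu}, and Section~\ref{sec:problem} explains why some is necessary. Without it, our argument still strengthens \cite[Theorem~2]{liu} under that theorem's own hypotheses (Corollary~\ref{cor:stage}).

\begin{table}[t]
\centering\small
\caption{Guarantees for a system of fixed size. In \cite{chen}, $T$ counts episodes.}
\begin{tabular}{@{}llllll@{}}
\toprule
Method & Benchmark & Utilities & Resets & Ratio & Additive loss\\
\midrule
SubMAPG-$x$ \cite{liu} & stagewise optimum & changing & no & $1/2$ & $O(\sqrt{(1+\cP^{\rm st}_T)T})$\\
MA-SPL \cite{maspl} & stagewise optimum & changing & no & $1-1/e$ & $O(\sqrt{(1+\cP^{\rm st}_T)T})$\\
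UCB-GVI \cite{chen} & centralized policy & fixed & yes & $1/2$ & $\tilde O(\sqrt T)$\\
Theorem~\ref{thm:main} & centralized policy & changing & no & $1-1/e$ & $O(1+\cP_T)$\\
Theorem~\ref{thm:pg} & centralized policy & changing & no & $1-1/e$ & $O(\log T+\cP_T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\emph{Stagewise submodular coordination.}
Online greedy gives ratio $1/2$ \cite{xu}. Surrogate gradients give $1-1/e$, with refinements for curvature and for communication over a graph \cite{maosma,maspl}. These benchmarks ignore the effect of actions on later states. The sequel \cite{liu2} of \cite{liu} uses KL-mirror updates, and its $1/2$ bound on cumulative utility retains a gap between stagewise and global optima. It also proves a $1/3$ bound for certain history-dependent utilities, which lie outside our model.

\emph{Submodular rewards with controlled dynamics.}
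The closest guarantee against a centralized policy is that of Chen et al.~\cite{chen}. They also assume independent local dynamics, and obtain ratio $1/2$ for one fixed utility in an episodic problem. Zolfimoselo et al.~\cite{zolfi} treat trajectory rewards and recover $1/2$ in the time-additive case.

\emph{Online Markov decision processes.}
For one agent with linear rewards, exact regret on a single trajectory is usually studied under uniform mixing \cite{evendar,dick,zhao}. Chandrasekaran and Tewari \cite{ct} obtain $O(\sqrt T)$ static regret in communicating processes with a waiting state. For general stochastic dynamics their algorithm takes exponential time. Our bounds concern approximate regret and do not imply theirs.

\emph{Borrowed ideas.}
Thinned gradients come from non-oblivious search \cite{fw,boost,maspl}. Comparing independent with correlated choices is the correlation-gap method \cite{ccpv,adsy,an}. Entropic updates of occupancy measures appear in \cite{zimin,dick}, and clipping to track a moving comparator in \cite{hw}. Our tracking rule combines lazy resampling \cite{gvw}, catching up with a simulated trajectory \cite{ct}, and coupling to a virtual agent \cite{hong}. Accepting a small multiplicative loss in exchange for a horizon-free additive loss is classical \cite{bb,foster}, and first-order bounds were applied to online submodular maximization in \cite{hls}. Our exploration phase follows \cite{ks}.

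\section{Problem Formulation: Coordination Without Resets}\label{sec:problem}

\paragraph{Agents and local dynamics.}
Agent $i\in[N]$ is active during a nonempty interval $I_i\subseteq[T]$. Let $\cN_t$ be the set of agents active in round $t$, and let $N_{\max}=\max_t|\cN_t|$. Agent $i$ observes its local state $z_{i,t}$ and selects an action $a_{i,t}$. Given the history, the next states are independent, with $z_{i,t+1}\sim P_i(\cdot\mid z_{i,t},a_{i,t})$. The state-action pairs of agent $i$ form a set $\Omega^i$ of size at most $m$, and these sets are disjoint. Put $\Omega_t=\bigcup_{i\in\cN_t}\Omega^i$, and fix $n\ge m$ with $n\ge\max_t|\Omega_t|$.

\paragraph{Team utilities.}
The pairs played in round $t$ form a set $A_t\subseteq\Omega_t$, and the team earns $F_t(A_t)$. The function $F_t:2^{\Omega_t}\to\mathbb R_{\ge0}$ is monotone and submodular, with $F_t(\emptyset)=0$ and $F_t(\{\omega\})\le B$. Weighted coverage and facility location have this form. We write $F(\omega\mid A)=F(A\cup\{\omega\})-F(A)$ and $A^{-i}=A\setminus\Omega^i$. The learner may query $F_t$ only after acting in round $t$. The value of a policy is $J(\pi)=\E_\pi\sum_tF_t(A_t)$.

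\begin{assumption}[Exogenous Tasks]\label{ass:exo}
The utilities, activity intervals and arrival states are arbitrary but fixed in advance.
\end{assumption}

\begin{assumption}[Steering Time]\label{ass:steer}
There are a known integer $\ell\ge1$ and a known $p\in(0,1]$ with the following property. For each agent and all local states $z,z'$, some policy started at $z$ is at $z'$ after exactly $\ell$ steps with probability at least $p$. We call $D=\ell/p$ the \emph{steering time}.
\end{assumption}

Random tasks that evolve independently of the team are covered by conditioning. On a connected grid with a ``stay'' action, one can take $p=1$ and let $\ell$ be the diameter. Steering policies are computed from the kernel by backward induction. Neither assumption can simply be dropped. Without one of them, the first action could select one of $k$ doors, of which a single unknown door leads to all later utility. The best ratio would then be at most $1/k$.

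\paragraph{Comparators.}
A comparator $\pi'$ is any centralized, randomized, history-dependent policy. It may know all utilities and activity intervals in advance. Its marginals are $y_t(\omega)=\Pr_{\pi'}(\omega\in A_t)$, and $y_{i,t}$ is the restriction of $y_t$ to $\Omega^i$. Define
\[
\cP_T(\pi')=\sum_{i=1}^N\ \sum_{t:\,t,t+1\in I_i}\|y_{i,t+1}-y_{i,t}\|_1,
\qquad
\Reg_T^\alpha(\pi,\pi')=\alpha J(\pi')-J(\pi).
\]
Path length measures change in distribution, so a comparator in steady state may keep moving at no cost.

\begin{problem}[Dynamic Policy Regret]
Find a decentralized online policy $\pi$ whose regret $\Reg_T^\alpha(\pi,\pi')$ is bounded in terms of $\cP_T(\pi')$, simultaneously for all $\pi'$.
\end{problem}

\section{The Partition Multilinear Extension over Flows}\label{sec:pme}

This section addresses the correlation and nonstationarity of the comparator, and bounds the cost of executing a marginal imperfectly. Appendix~\ref{app:3} contains the proofs. Square roots, logarithms, positive parts and inequalities of vectors are taken coordinatewise.

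\subsection{Definition and Two Inequalities}

Fix a round and omit its index. Let $x\ge0$ have mass at most one on each $\Omega^i$. Under $\cD(x)$, each agent independently selects its pair $\omega$ with probability $x(\omega)$, and selects nothing with the remaining probability. The PME is $\tf(x)=\E_{A\sim\cD(x)}F(A)$. By \cite[Lemma~1 and the proof of Theorem~3]{liu}, for $\omega\in\Omega^i$ and $\omega'\in\Omega^j$ with $j\ne i$,
\begin{equation}\label{eq:deriv}
\begin{aligned}
\partial_\omega\tf(x)&=\E F(\omega\mid A^{-i})\in[0,B],\\
\partial_\omega\partial_{\omega'}\tf(x)&=\E\big[F(\omega\mid A^{-i,j}\cup\{\omega'\})-F(\omega\mid A^{-i,j})\big]\le0,
\end{aligned}
\end{equation}
where $A^{-i,j}$ omits both agents. Second derivatives within one agent vanish. Thus $\lambda\mapsto\tf(\lambda x)$ is concave and vanishes at zero, which gives
\begin{equation}\label{eq:euler}
\ip{x}{\nabla\tf(x)}\le\tf(x).
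\end{equation}

Define a probability density $\nu$ on $[0,1]$ and a ratio $\alpha_n$ by
\[
\nu(\lambda)=\frac{ne^\lambda+2}{(e-1)n+2},
\qquad
\alpha_n=\frac{(e-1)n+2}{en+3}=1-\frac1e+\frac{3-e}{e(en+3)}.
\]
Then $1-\frac1e+\frac1{56n}\le\alpha_n\le\frac23$. The \emph{thinned value} and \emph{thinned gradient} are
\[
M(x)=\int_0^1\nu(\lambda)\tf(\lambda x)\,d\lambda,
\qquad
G_\omega(x)=\int_0^1\nu(\lambda)\big(1-\lambda x(\omega)\big)\,\partial_\omega\tf(\lambda x)\,d\lambda .
\]

\begin{lemma}[Comparison with Correlated Play]\label{lem:thin}
For every $x$ as above and every random set $Y$ with marginals $y$,
\[
\E F(Y)\le M(x)+\ip{G(x)}{y}
\qquad\text{and}\qquad
M(x)+\ip{G(x)}{x}\le\tf(x)/\alpha_n .
\]
\end{lemma}

Taking $y=x$ gives a finite-size refinement of the correlation-gap bound of \cite{ccpv,adsy}. The margin above $1-1/e$ will pay for learning and travel.

\begin{lemma}[Hellinger Continuity]\label{lem:hell}
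For all $x,q$ in the domain of the PME,
\[
\sqrt{\tf(x)}\le\sqrt{\tf(q)}+\sqrt B\,\big\|(\sqrt x-\sqrt q)_+\big\|_2 .
\]
\end{lemma}

\subsection{From Comparators to Flows}

Fix one agent with kernel $P$. For a vector $x$ on its pairs, let
\[
\out(x)(z)=\sum_ax(z,a),\qquad
\inn(x)(z')=\sum_{z,a}x(z,a)P(z'\mid z,a),\qquad
b(x)=\|\inn(x)-\out(x)\|_1.
\]
A \emph{flow} is a probability vector with $b(x)=0$. It is a stationary state-action law for the policy $x(a\mid z)=x(z,a)/\out(x)(z)$. Let $\cX^\delta(P)$ be the polytope of flows whose entries are all at least $\delta$.

\begin{lemma}[Comparator Flows]\label{lem:comp}
Let $P$ have steering time $D$, let $\gamma\in(0,1]$, and let $\delta=\gamma/(4mD)$. Then $\cX^\delta(P)$ is nonempty. For probability vectors $y_1,\dots,y_L$, put
\[
\cC=2+\sum_{t<L}\|y_{t+1}-y_t\|_1+\sum_{t\le L}\big(b(y_t)-\delta/D\big)_+ .
\]
There exist $w_1,\dots,w_L\in\cX^\delta(P)$ such that
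\[
\sum_{t<L}\|w_{t+1}-w_t\|_1\le4\cC,
\qquad
\sum_{t\le L}\big\|(y_t-(1+\gamma)w_t)_+\big\|_1\le2D\cC .
\]
\end{lemma}

The first bound has no factor $D$. This is needed for the optimal dependence on $D$ in Theorem~\ref{thm:main}.

\section{Learning and Executing Flows}\label{sec:alg}

Each agent uses the local procedures below. Appendix~\ref{app:4} contains the proofs.

\subsection{Entropic Updates}

Given a gain vector $g_k$, the agent updates its flow by solving a convex program in at most $m$ variables:
\begin{equation}\label{eq:md}
x_{k+1}=\arg\max_{x\in\cX^\delta(P)}\ \big\{\eta\ip{g_k}{x}-\mathrm{KL}(x\,\|\,x_k)\big\}.
\end{equation}

\begin{lemma}[Stability and Tracking of Gains]\label{lem:md}
Suppose $x_1\in\cX^\delta(P)$, $0\le g_k\le\bar B$ and $\eta\bar B\le1$. Then
\[
\|\sqrt{x_{k+1}}-\sqrt{x_k}\|_2^2\le\tfrac49\eta^2\bar B\ip{g_k}{x_k}.
\]
Moreover, every sequence $w_k\in\cX^\delta(P)$ satisfies
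\[
\sum_k\ip{g_k}{w_k}\le(1+2\eta\bar B)\sum_k\ip{g_k}{x_k}
+\frac{\log(1/\delta)}{\eta}\Big(1+\sum_k\|w_{k+1}-w_k\|_1\Big).
\]
\end{lemma}

\subsection{Following a Virtual Agent}

Suppose that a flow $x_t$ with positive entries is supplied at the start of each round $t=1,2,\dots$. Set $\xi_t=x_{\max\{1,t-\ell\}}$, so that $\xi$ is known $\ell$ rounds ahead.

The \emph{virtual agent} is the following Markov chain $\hat\omega_t=(\hat z_t,\hat a_t)$. Draw $\hat\omega_1\sim\xi_1$. Given $\hat\omega_t$, propose $\omega=(z,a)$ with $z\sim P(\cdot\mid\hat\omega_t)$ and $a\sim\xi_t(\cdot\mid z)$. Accept it as $\hat\omega_{t+1}$ with probability $\min\{1,\xi_{t+1}(\omega)/\xi_t(\omega)\}$. Otherwise draw $\hat\omega_{t+1}$ proportionally to $(\xi_{t+1}-\xi_t)_+$, and call round $t+1$ a \emph{jump}. Round $1$ also counts as a jump.

The procedure \textsc{Track} makes a \emph{check} in round $1$. At a check in round $t$ it acts as follows.
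\begin{itemize}[leftmargin=*]
\item If $z_t=\hat z_t$, it plays $\hat a_t$ and uses the real next state as the proposed state $z$. The next check is in round $t+1$.
\item Otherwise it simulates the virtual agent up to round $t+\ell$ with private coins. It then makes an \emph{attempt}: it runs the $\ell$-step steering policy toward $\hat z_{t+\ell}$. The next check is in round $t+\ell$.
\end{itemize}

\begin{lemma}[Execution Error]\label{lem:track}
Let $x_1,\dots,x_L$ be a deterministic sequence of positive flows. Let $q_t$ be the law of the pair played by \textsc{Track} in round $t$, from any initial state. Then
\[
\Big(\sum_{t\le L}\|(\sqrt{x_t}-\sqrt{q_t})_+\|_2^2\Big)^{1/2}
\le\sqrt D+3D\Big(\sum_{t<L}\|\sqrt{x_{t+1}}-\sqrt{x_t}\|_2^2\Big)^{1/2}.
\]
If $x_t=x$ for all $t$, then $q_t\ge\big(1-(1-p)^{\lfloor(t-1)/\ell\rfloor}\big)x$.
\end{lemma}

\subsection{Estimating the Dynamics}

\begin{lemma}[One-Sided Model]\label{lem:est}
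Let $0<\kappa\le1/(4D)$, $k=\lceil(m/\kappa)^2\log(2m^2T)\rceil$ and $T_0=(\ell+1)\lceil4mk/p\rceil$. An agent that does not know $P$ can act for $T_0$ rounds so that, with probability at least $1-2/T$, it obtains a kernel $\hat P$ with $P\ge(1-\kappa)\hat P$ entrywise.
\end{lemma}

We will only need a value of $\kappa$ that does not depend on $T$.

\section{Main Results: Guarantees Against Centralized Policies}\label{sec:main}

Assumptions~\ref{ass:exo} and~\ref{ass:steer} are in force except in Corollary~\ref{cor:stage}. Fix $\epsilon\in(0,1/2]$, and put $\gamma=\epsilon/10$ and $\Lambda=\log(40mD/\epsilon)$. Appendix~\ref{app:5} contains the proofs.

\subsection{FlowMD: Known Dynamics}

Set $\delta=\gamma/(4mD)$ and $\eta=\gamma/(BD)$. On arrival, agent $i$ selects any flow in $\cX^\delta(P_i)$ and starts \textsc{Track}. Round $t$ of \emph{FlowMD} has three steps.
\begin{enumerate}[leftmargin=*]
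\item Each active agent passes its flow $x_{i,t}$ to \textsc{Track} and acts.
\item The team draws $\lambda_t\sim\nu$ and a virtual set $R_t\sim\cD(\lambda_tx_t)$, using coins independent of the physical trajectories. Each agent announces at most one pair.
\item Agent $i$ applies \eqref{eq:md} with gains $g_t(\omega)=(1-\lambda_tx_t(\omega))\,F_t(\omega\mid R_t^{-i})$ for $\omega\in\Omega^i$.
\end{enumerate}
No agent observes another agent's physical state. Step 3 does evaluate the utility at unoccupied states, which is a stronger oracle than that of \cite{liu}. Theorem~\ref{thm:pg} removes this requirement.

\begin{theorem}[Dynamic Policy Regret]\label{thm:main}
For every horizon $T$ and every comparator $\pi'$, FlowMD satisfies
\[
J(\pi)\ \ge\ (\alpha_n-\epsilon)\,J(\pi')-\frac{200\,BD\Lambda}{\epsilon}\big(N+\cP_T(\pi')\big).
\]
In particular, the choice $\epsilon=1/(56n)$ gives
\[
\Reg_T^{1-1/e}(\pi,\pi')=O\big(BDn\log(2nD)\,(N+\cP_T(\pi'))\big).
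\]
\end{theorem}

An optimal policy may have linear path length, for example when it patrols a cycle. If the utilities change slowly, FlowMD still competes with it.

\begin{corollary}[Cumulative Utility]\label{cor:opt}
Split $[T]$ into any $K$ intervals on each of which $\cN_t$ is constant. Let $\cV_T$ be the sum of $\max_A|F_{t+1}(A)-F_t(A)|$ over consecutive rounds in the same interval. With $\Gamma=200BD\Lambda N_{\max}/\epsilon$ and $J^\star=\max_{\pi'}J(\pi')$, FlowMD satisfies
\[
J(\pi)\ \ge\ (\alpha_n-\epsilon)J^\star-\Gamma K-2\sqrt{\Gamma T\cV_T}.
\]
\end{corollary}

The next statement shows that the stagewise setting is contained in our analysis.

\begin{corollary}[Stagewise Regret]\label{cor:stage}
Assume only the hypotheses of \cite[Theorem~2]{liu}, with arbitrary state dynamics and at most $m$ actions per agent. Let $n=N_{\max}m$ and $\epsilon=1/(56n)$. Run FlowMD with one local state per agent, sampling actions directly from $x_t$. Its dynamic $(1-1/e)$-regret in the sense of \cite{liu} is $O\big(Bn\log(2n)(N_{\max}+\sqrt n\,\cP_T^{\rm st})\big)$.
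\end{corollary}

\subsection{FlowPG: Unknown Dynamics and Executed-Action Feedback}

In this subsection set
\begin{gather*}
\delta=\frac{\gamma}{8mD},\qquad
H_0=\ell\Big\lceil\frac2p\log\frac1\gamma\Big\rceil,\qquad
H=\Big\lceil\frac{H_0}\gamma\Big\rceil,\\
\kappa=\min\Big\{\frac\gamma H,\frac\delta{4D}\Big\},\qquad
\eta=\frac{\gamma\delta}{BH},\qquad \theta=1-2\gamma.
\end{gather*}
Time is cut into blocks of length $H$ with a shared, uniformly random offset. A round is \emph{settled} if it is not among the first $H_0$ rounds of its block. \emph{FlowPG} works as follows.
\begin{enumerate}[leftmargin=*]
\item On arrival, agent $i$ estimates $\hat P_i$ by Lemma~\ref{lem:est} and selects $x_i\in\cX^\delta(\hat P_i)$. It becomes \emph{ready} when the next block starts. While waiting, or permanently if either operation fails, it follows any fixed local policy.
\item In each block, a ready agent restarts \textsc{Track} with model $\hat P_i$ and the constant flow $x_i$.
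\item In a settled round, the team draws $\lambda_t\sim\nu$. It forms $R_t$ by keeping each element of $A_t$ independently with probability $\lambda_t$. A ready agent $i$ that played $\omega$ records the thinned difference reward
\[
g_t(\omega)=\frac{1-\theta\lambda_tx_i(\omega)}{x_i(\omega)}\,F_t(\omega\mid R_t^{-i}).
\]
All other gains, including those in unsettled rounds, are zero.
\item At the end of the block, each ready agent applies \eqref{eq:md} on $\cX^\delta(\hat P_i)$ to the sum of its gains.
\end{enumerate}
Each agent needs two utility values per round, both on subsets of $A_t$.

\begin{theorem}[Unknown Dynamics]\label{thm:pg}
There is an absolute constant $C$ such that, for every comparator $\pi'$, FlowPG satisfies
\[
J(\pi)\ \ge\ (\alpha_n-\epsilon)J(\pi')-CB\Lambda^2\Big(\frac{mD^2}{\epsilon^3}\,\cP_T(\pi')+\frac{m^5D^5}{\epsilon^4}\,N\log(2mT)\Big).
\]
\end{theorem}

\subsection{Lower Bounds}

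\begin{theorem}[Optimality of the Additive Term]\label{thm:lower}
Let $\alpha\in(0,1]$ and $k=\lceil2/\alpha\rceil$. Take integers $N,K\ge1$, $D\ge2$, $m\ge2\max\{D,k\}^2$ and $T\ge2KD\log m$, and put $\cP=4NK$. Let $\pi$ be any online policy. It may be centralized, know the kernels, and see all of $F_t$ after round $t$. Then some instance with these parameters has an optimal policy $\pi^\star$ with $\cP_T(\pi^\star)\le\cP$ and
\[
\Reg_T^\alpha(\pi,\pi^\star)\ \ge\ \frac{\alpha}{180\log k}\,BD\,(N+\cP)\log m .
\]
\end{theorem}

In this range $\log(mD)=O(\log m)$. Hence, for each fixed $\alpha\in(0,1-1/e)$, the minimax $\alpha$-regret against comparators of path length at most $\cP$ is
\[
\Theta_\alpha\big(BD(N+\cP)\log m\big).
\]
This includes the ratio $\alpha=1/2$ of \cite{liu}.

Call a policy \emph{$S$-synchronized} if it uses a shared seed, independent of the transition randomness, with the following property. The seed splits $[T]$ into at most $S$ intervals. Given the seed and the history at the start of an interval, the agents' trajectories within that interval are independent. Policies whose agents never observe one another, such as FlowMD, have $S=1$. FlowPG has $S\le T/H+2$.

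\begin{theorem}[Optimality of the Ratio]\label{thm:ratio}
For every $N\ge2$ there is an instance with two states and two actions per agent, $D=N$, and one fixed known utility, with the following properties. Some comparator has $\cP_T(\pi')=O_N(1)$ and $J(\pi')\ge(1-1/\sqrt{2N})T-O_N(1)$. Every $S$-synchronized policy has
\[
J(\pi)\le\big(1-(1-1/N)^N\big)T+NS .
\]
\end{theorem}

Thus, for any $\alpha>1-1/e$ and large $N$, sublinear $\alpha$-regret requires $\Omega(T/D)$ synchronizations. No complexity assumption is involved.

\section{Conclusion}

For steerable agents and exogenous tasks, the occupancy-mismatch term can be removed from the guarantee of \cite{liu}. The ratio rises to $1-1/e$, and with known dynamics the horizon enters the loss only through the path length. Some gaps remain. At the ratio $1-1/e$ itself, our upper and lower bounds differ by a factor $O(n\log n)$. We have not optimized the polynomial factors in Theorem~\ref{thm:pg}. The results are theoretical and concern finite local state spaces, so they do not settle the question about neural policies raised in \cite{liu}.

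\appendix

\section{Proofs for Section~\ref{sec:pme}}\label{app:3}

\subsection{Proof of Lemma~\ref{lem:thin}}

Draw $\lambda\sim\nu$ and $R\sim\cD(\lambda x)$ independently of $Y$. Let $i(\omega)$ be the agent that owns $\omega$. Monotonicity and submodularity give
\[
F(Y)\le F(R)+\sum_{\omega\in Y}F(\omega\mid R)
\le F(R)+\sum_{\omega\in Y}\mathbf 1\{\omega\notin R\}\,F(\omega\mid R^{-i(\omega)}).
\]
Given $\lambda$, the event $\omega\notin R$ has probability $1-\lambda x(\omega)$ and is independent of $R^{-i(\omega)}$. Taking expectations proves the first inequality.

For the second, put $\varphi(\lambda)=\tf(\lambda x)$ and $Q(\lambda)=\sum_\omega x(\omega)^2\,\partial_\omega\tf(\lambda x)\ge0$. Then
\[
M(x)+\ip{G(x)}{x}=\int_0^1\nu(\lambda)\,(\varphi+\varphi'-\lambda Q)\,d\lambda .
\]
The matrix $h_{\omega\omega'}=-\partial_\omega\partial_{\omega'}\tf(\lambda x)$ is symmetric and nonnegative. Under $\cD(\lambda x)$, each agent selects nothing with probability at least $1-\lambda$. So for $\omega\in\Omega^i$ and $\omega'\in\Omega^j$ with $j\neq i$, \eqref{eq:deriv} gives
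\[
(1-\lambda)h_{\omega\omega'}\le(1-\lambda)\,\E_{R\sim\cD(\lambda x)}F(\omega\mid R^{-i,j})\le\partial_\omega\tf(\lambda x).
\]
For $j=i$ we have $h_{\omega\omega'}=0$. By symmetry and $2x(\omega)x(\omega')\le x(\omega)^2+x(\omega')^2$,
\[
-(1-\lambda)\varphi''(\lambda)\le(1-\lambda)\sum_{\omega,\omega'}x(\omega)^2h_{\omega\omega'}\le nQ(\lambda).
\]
Since $ne^\lambda+2\ge n$, integration by parts now yields
\[
-\int_0^1(ne^\lambda+2)\lambda Q\,d\lambda\le\int_0^1\lambda(1-\lambda)\varphi''\,d\lambda=\varphi(1)-2\int_0^1\varphi\,d\lambda .
\]
Also
\[
\int_0^1(ne^\lambda+2)(\varphi+\varphi')\,d\lambda=(en+2)\varphi(1)+2\int_0^1\varphi\,d\lambda.
\]
Add the last two displays and divide by $(e-1)n+2$. \qed

\subsection{Proof of Lemma~\ref{lem:hell}}

By monotonicity we may replace $q$ by $\min\{q,x\}$, so assume $q\le x$. On the box $0\le u\le\sqrt x$, define $\Phi(u)=\tf(u^2)$. By \eqref{eq:deriv} and \eqref{eq:euler},
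\[
\|\nabla\Phi(u)\|_2^2=4\sum_\omega u(\omega)^2\big(\partial_\omega\tf(u^2)\big)^2\le4B\ip{u^2}{\nabla\tf(u^2)}\le4B\,\Phi(u).
\]
Thus $\sqrt{\Phi+c}$ is $\sqrt B$-Lipschitz on the box for every $c>0$. Compare $u=\sqrt x$ with $u=\sqrt q$ and let $c\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

\paragraph{Repairing one vector.}
From $z$, repeat the steering policy until one of its runs ends at $z'$. Let $r_{z,z'}$ be the vector of expected numbers of plays of each pair. Then
\[
\|r_{z,z'}\|_1\le\ell/p=D,\qquad \inn(r_{z,z'})-\out(r_{z,z'})=\mathbf 1_{z'}-\mathbf 1_z.
\]
For a probability vector $y$, the entries of $\inn(y)-\out(y)$ sum to zero. It can therefore be written as $\sum c_{z,z'}(\mathbf 1_z-\mathbf 1_{z'})$ with $c\ge0$ and $\sum c_{z,z'}=b(y)/2$. Let $r=\sum c_{z,z'}r_{z,z'}$. Then $u(y)=(y+r)/(1+\|r\|_1)$ is a flow, and
\[
\|u(y)-y\|_1\le2\|r\|_1\le D\,b(y).
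\]
Since $b(y)\le2$, taking $y$ uniform gives a flow $u^0\ge1/(m(1+D))\ge1/(2mD)$. Hence $\gamma u^0\ge2\delta$, and $u^0\in\cX^\delta(P)$.

\paragraph{Smoothing the sequence.}
Put $\iota_t=(b(y_t)-\delta/D)_+$ and $u_t=u(y_t)$, so that $\|u_t-y_t\|_1\le D\iota_t+\delta$. Define flows $v_t$ starting from $v_1=u^0$. Let $d_t=\|v_t-y_t\|_1$, and call $t$ \emph{far} if $d_t>2\delta$. Set $v_{t+1}=(1-1/D)v_t+u_t/D$ if $t$ is far, and $v_{t+1}=v_t$ otherwise.

Let $d_t'=\|v_{t+1}-y_t\|_1$. If $t$ is not far, then $d_t'=d_t$. If $t$ is far, then
\begin{gather*}
d_t'\le\Big(1-\frac1D\Big)d_t+\iota_t+\frac\delta D\le d_t-\frac{d_t}{2D}+\iota_t,\\
\|v_{t+1}-v_t\|_1\le\frac{d_t+D\iota_t+\delta}{D}\le\frac{3d_t}{2D}+\iota_t.
\end{gather*}
We have $d_1\le2$ and $d_{t+1}\le d_t'+\|y_{t+1}-y_t\|_1$. The first line therefore telescopes to $\sum_{t\text{ far}}d_t\le2D\cC$. The second line then gives $\sum_t\|v_{t+1}-v_t\|_1\le4\cC$.

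Take $w_t=(v_t+\gamma u^0)/(1+\gamma)\in\cX^\delta(P)$. Its path length is at most that of $v$. Since $(1+\gamma)w_t\ge v_t+2\delta$, the vector $(y_t-(1+\gamma)w_t)_+$ vanishes unless $t$ is far. For far $t$ its norm is at most $d_t$. \qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:4}

\subsection{Proof of Lemma~\ref{lem:md}}

First-order optimality in \eqref{eq:md} gives, for all $w\in\cX^\delta(P)$,
\begin{equation}\label{eq:foc}
\eta\ip{g_k}{w-x_{k+1}}\le\ip{w-x_{k+1}}{\log x_{k+1}-\log x_k}.
\end{equation}
Write $\Delta=\sqrt{x_{k+1}}-\sqrt{x_k}$, $h=\|\Delta\|_2$ and $\sigma^2=\bar B\ip{g_k}{x_k}$. From $x_{k+1}-x_k=2\Delta\sqrt{x_k}+\Delta^2$ and Cauchy--Schwarz,
\begin{equation}\label{eq:step}
\ip{g_k}{x_{k+1}-x_k}\le2h\sigma+\bar Bh^2.
\end{equation}
Take $w=x_k$ in \eqref{eq:foc} and use $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. This gives $4h^2\le2\eta h\sigma+h^2$, so $h\le\frac23\eta\sigma$, which is the first claim. Substituting back, the right side of \eqref{eq:step} is at most $2\eta\sigma^2$.

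Now take $w=w_k$ in \eqref{eq:foc} and use $\mathrm{KL}(x_{k+1}\|x_k)\ge0$. With $L_k=-\log x_k$, we obtain
\[
\ip{g_k}{w_k}\le(1+2\eta\bar B)\ip{g_k}{x_k}+\eta^{-1}\ip{w_k}{L_k-L_{k+1}}.
\]
Since $0\le L_k\le\log(1/\delta)$, summation by parts proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

\paragraph{Law of the virtual agent.}
If $\hat\omega_t\sim\xi_t$, then the proposal has law $\xi_t$, because $\xi_t$ is a flow. The accepted mass is $\min\{\xi_t,\xi_{t+1}\}$, and jumps add $(\xi_{t+1}-\xi_t)_+$. By induction $\hat\omega_t\sim\xi_t$ for all $t$. Moreover, the conditional probability of a jump at $\tau$ given $\hat\omega_\tau$ is $\beta_\tau(\hat\omega_\tau)$, where $\beta_1=1$ and $\beta_\tau=(\xi_\tau-\xi_{\tau-1})_+/\xi_\tau$ for $\tau\ge2$.

\paragraph{Probability of lagging.}
The joint process can also be generated in the following order. First draw the whole virtual path, with its proposals and jumps. Let the real agent copy the proposed state whenever it follows the virtual agent, and use fresh randomness during attempts. This gives the same law, because a copied proposal has law $P(\cdot\mid\hat\omega_t)$ and is never inspected before it is used. In particular, conditionally on the whole virtual path and the real past, each attempt succeeds with probability at least $p$.

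Suppose that the real agent does not play $\hat\omega_t$. Then $t$ lies in a maximal run of consecutive attempts. The first round $\tau$ of that run is a jump, since following and then accepting the proposal leaves the two states equal. The first $\lfloor(t-\tau)/\ell\rfloor$ attempts of the run have failed. Put $\phi(j)=(1-p)^{\lfloor j/\ell\rfloor}$, with $0^0=1$. A union bound over $\tau$ gives
\begin{equation}\label{eq:lag}
q_t\ge\xi_t(1-d_t),\qquad
d_t(\omega)=\sum_{\tau\le t}\phi(t-\tau)\Pr(\text{jump at }\tau\mid\hat\omega_t=\omega).
\end{equation}
For a constant flow the only jump is $\tau=1$, which proves the second claim.

\paragraph{Contraction in $L^2$.}
Let $h_t=\|\sqrt{x_t}-\sqrt{x_{t-1}}\|_2$ for $2\le t\le L$, and let $h_t=0$ otherwise. By the Markov property,
\[
\Pr(\text{jump at }\tau\mid\hat\omega_t)=\E[\beta_\tau(\hat\omega_\tau)\mid\hat\omega_t].
\]
By Jensen's inequality, the $L^2(\xi_t)$ norm of this function is at most $\|\beta_\tau\|_{L^2(\xi_\tau)}$. The latter equals $1$ for $\tau=1$. For $\tau\ge2$ it is at most $2h_{\tau-\ell}$, because $(a-b)_+/\sqrt a\le2|\sqrt a-\sqrt b|$.

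By \eqref{eq:lag}, $(\sqrt{\xi_t}-\sqrt{q_t})_+\le(\xi_t-q_t)_+/\sqrt{\xi_t}\le\sqrt{\xi_t}\,d_t$. Adding the distance from $\sqrt{x_t}$ to $\sqrt{\xi_t}$ gives
\[
\|(\sqrt{x_t}-\sqrt{q_t})_+\|_2\le\phi(t-1)+2\sum_{\tau\le t}\phi(t-\tau)h_{\tau-\ell}+\sum_{j=0}^{\ell-1}h_{t-j}.
\]
Take the $\ell_2$ norm over $t$. We have $\sum_j\phi(j)^2\le\sum_j\phi(j)=D$. Young's convolution inequality bounds the result by $\sqrt D+(2D+\ell)\|h\|_2$, and $\ell\le D$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

A pair is \emph{known} once it has been played $k$ times. Let $\bar P$ be the empirical law of its first $k$ successors. Its estimated row $\hat P$ is the normalization of $(\bar P-\kappa/m)_+$, a vector of mass at least $1-\kappa$. Call the row \emph{accurate} if $|\bar P-P|\le\kappa/m$ entrywise. An accurate row satisfies $(1-\kappa)\hat P\le P$, so it is within $\kappa$ of the true row in total variation. Draw an independent stack of successors for every pair in advance. By Hoeffding's inequality, all rows are accurate except with probability $2m^2e^{-2k\kappa^2/m^2}\le1/T$.

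The agent makes $\lceil4mk/p\rceil$ trials of $\ell+1$ rounds. In each trial it maximizes, under the estimated rows, the probability of playing a pair that is unknown at the start of the trial. This probability depends only on the rows of known pairs. If an unknown pair exists, some policy has true success probability at least $p$, by Assumption~\ref{ass:steer}. If the known rows are accurate, the true and estimated success probabilities of any policy differ by at most $\ell\kappa\le p/4$. The chosen policy then succeeds with probability at least $p/2$.

Also count a trial as successful if, at its start, all pairs are known or some known row is inaccurate. The number of successes then dominates a binomial variable of mean at least $2mk$. By Chernoff's bound it is at least $mk$, except with probability $e^{-mk/4}\le1/T$. If there are $mk$ successes and all rows are accurate, every pair is known. \qed

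\section{Proofs for Section~\ref{sec:main}}\label{app:5}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove a slightly more general bound. Let $Y_t$ be any random sets with one pair per active agent, independent of the learner. Let $y_t$ be their marginals, and let $V=\sum_t\E F_t(Y_t)$. Let $\cC_i$ be the quantity in Lemma~\ref{lem:comp} for $(y_{i,t})_{t\in I_i}$, and let $\cC=\sum_i\cC_i\ge2N$. We claim that
\begin{equation}\label{eq:general}
J(\pi)\ge(\alpha_n-\epsilon)V-50BD\Lambda\,\cC/\epsilon .
\end{equation}

Put $W=\E\sum_t\tf_t(x_t)$ and $U=\E\sum_t\ip{g_t}{x_t}$. Given the past, $g_t$ has mean $G_t(x_t)$. Hence Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:VU}
V\le\E\sum_t\big(M_t(x_t)+\ip{g_t}{y_t}\big),
\qquad
\E\sum_tM_t(x_t)+U\le W/\alpha_n .
\end{equation}

\paragraph{Value of the flows.}
For agent $i$, take the flows of Lemma~\ref{lem:comp} and apply Lemma~\ref{lem:md} with $\bar B=B$. Here $\eta B\le\gamma$ and $\log(1/\delta)=\Lambda$. On every sample path,
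\[
\sum_{t\in I_i}\ip{g_{i,t}}{y_{i,t}}
\le(1+\gamma)(1+2\gamma)\sum_{t\in I_i}\ip{g_{i,t}}{x_{i,t}}
+(1+\gamma)\frac{BD\Lambda}\gamma(1+4\cC_i)+2BD\cC_i .
\]
Since $\cC_i\ge2$, $\gamma\le1/10$ and $\Lambda\ge1$, the last two terms total at most $6BD\Lambda\cC_i/\gamma$. Summing over agents and using \eqref{eq:VU},
\begin{equation}\label{eq:VW}
V\le(1+\gamma)(1+2\gamma)W/\alpha_n+6BD\Lambda\,\cC/\gamma .
\end{equation}

\paragraph{Cost of execution.}
Condition on the whole sequence $(\lambda_t,R_t)$. By Assumption~\ref{ass:exo}, this sequence determines all flows and is independent of the randomness used by \textsc{Track} and by the transitions. The agents are then independent, so $A_t\sim\cD(q_t)$, where $q_{i,t}$ is the law in Lemma~\ref{lem:track}. Thus $J(\pi)=\E\sum_t\tf_t(q_t)$. Apply Lemmas~\ref{lem:hell}, \ref{lem:track} and~\ref{lem:md} in turn, with Minkowski's inequality over rounds, agents and the probability space:
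\begin{align*}
\sqrt W&\le\sqrt{J(\pi)}+\sqrt B\Big(\E\sum_i\sum_{t\in I_i}\|(\sqrt{x_{i,t}}-\sqrt{q_{i,t}})_+\|_2^2\Big)^{1/2}\\
&\le\sqrt{J(\pi)}+\sqrt{BND}+3D\sqrt B\,\big(\tfrac49\eta^2BU\big)^{1/2}.
\end{align*}
By \eqref{eq:VU}, $U\le W/\alpha_n\le\frac94W$. The last term is therefore at most $3\eta BD\sqrt W=3\gamma\sqrt W$. Rearranging and squaring gives
\[
(1-3\gamma)^2W\le(1+\gamma)\big(J(\pi)+BND/\gamma\big).
\]
Combine this with \eqref{eq:VW}. We have
\[
1-10\gamma\le\frac{(1-3\gamma)^2}{(1+\gamma)^2(1+2\gamma)}\le1,\qquad\alpha_n\le\frac23,\qquad N\le\Lambda\cC.
\]
It follows that $J(\pi)\ge(1-10\gamma)\alpha_nV-5BD\Lambda\cC/\gamma$, which implies \eqref{eq:general}.

\paragraph{Specializing to a policy.}
Let $Y_t$ be the play of $\pi'$. Whatever the correlations between agents, $\inn(y_{i,t})=\out(y_{i,t+1})$ whenever $t,t+1\in I_i$. Hence $b(y_{i,t})\le\|y_{i,t+1}-y_{i,t}\|_1$ before the last round of $I_i$, and $b(y_{i,t})\le2$ in that round. So $\cC\le4N+2\cP_T(\pi')$, and the theorem follows. \qed

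\subsection{Proof of Corollary~\ref{cor:opt}}

Cut the $K$ intervals into at most $K+T/L$ pieces of length at most $L$. For $t$ in a piece $I$, let $Y_t$ be the play of an optimal policy in a uniformly random round of $I$. Then $V\ge J^\star-(L-1)\cV_T$.

The marginal $y_{i,t}$ is constant on $I$. The differences $\inn-\out$ of the optimal policy's marginals telescope over $I$, so $b(y_{i,t})\le2/|I|$. An agent active in $K_i$ pieces therefore has $\cC_i\le2+2(K_i-1)+2K_i=4K_i$. Thus $\cC\le4N_{\max}(K+T/L)$, and \eqref{eq:general} gives a loss of at most
\[
\Gamma(K+T/L)+(L-1)\cV_T.
\]
Take $L=\lceil\sqrt{\Gamma T/\cV_T}\rceil$, or let $L\to\infty$ if $\cV_T=0$. \qed

\subsection{Proof of Corollary~\ref{cor:stage}}

Use the $N_{\max}$ slots of the zero-padding embedding of \cite{liu} as permanent agents with $m$ actions. Extend the stage utility by letting unavailable pairs contribute nothing. An agent that samples an unavailable action plays any available one. Monotonicity gives $J(\pi)\ge W$. Here $D=1$ and $b\equiv0$.

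Let $y_{i,t}$ be the stagewise optimal marginal when slot $i$ is active. Otherwise keep its previous value, starting from the uniform vector. Then $Y_t\sim\cD(y_t)$ attains the stagewise optimum. The $\ell_1$ path length of a slot exceeds its zero-padded path length by at most one, so $\E\cC\le3N_{\max}+\sqrt n\,\cP^{\rm st}_T$.

Now $F_t$ and $y_t$ are random, but they are determined before $(\lambda_t,R_t)$ is drawn. Hence \eqref{eq:VU} remains valid. The step from \eqref{eq:VU} to \eqref{eq:VW} used only pathwise inequalities, so \eqref{eq:VW} holds with $\E\cC$ in place of $\cC$. Substitute $\epsilon=1/(56n)$. \qed

\subsection{Proof of Theorem~\ref{thm:pg}}

Call agent $i$ \emph{good} if its estimation phase returns a kernel with $P_i\ge(1-\kappa)\hat P_i$. The rows of the two kernels are then within $\kappa$ in total variation. Since $\ell\kappa\le p/2$, the kernel $\hat P_i$ satisfies Assumption~\ref{ass:steer} with parameters $(\ell,p/2)$. Lemma~\ref{lem:comp} applies to it with steering time $2D$ and the present $\delta$.

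Let $\cH_t$ consist of the offset and the history up to the states at the start of the block containing $t$. Let $\cG_t$ be the set of active, ready, good agents in round $t$. This set and the flows $x_{i,t}$ in use are determined by $\cH_t$. By Lemma~\ref{lem:est},
\begin{equation}\label{eq:bad}
\E\sum_t|\cN_t\setminus\cG_t|\le N(T_0+H+2).
\end{equation}

\paragraph{The executed law.}
Within a block, no agent's actions depend on the feedback or on the other agents. Given $\cH_t$, we thus have $A_t\sim\cD(q_t)$, where $q_t$ is the vector of conditional marginals.

Let $t$ be settled and $i\in\cG_t$. If the true kernel were $\hat P_i$, Lemma~\ref{lem:track} and the choice of $H_0$ would give $q_{i,t}\ge(1-\gamma)x_{i,t}$. Every local history within the block has probability under $P_i$ at least $(1-\kappa)^H\ge1-\gamma$ times its probability under $\hat P_i$. Since $q_{i,t}$ and $x_{i,t}$ both have mass one, we conclude that
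\begin{equation}\label{eq:sandwich}
\theta x_{i,t}\le q_{i,t}\le\theta x_{i,t}+2\gamma .
\end{equation}

\paragraph{The expected gains.}
For such $t$ and $i$, and $\omega\in\Omega^i$, independence gives
\[
\E[g_t(\omega)\mid\cH_t]=\frac{q_t(\omega)}{x_t(\omega)}\int_0^1\nu(\lambda)\big(1-\theta\lambda x_t(\omega)\big)\,\partial_\omega\tf_t(\lambda q_t)\,d\lambda .
\]
By the lower bound in \eqref{eq:sandwich}, this is at least $\theta\,G_{t,\omega}(q_t)$. The upper bound in \eqref{eq:sandwich} gives
\[
\sum_{i\in\cG_t}\E[\ip{g_{i,t}}{x_{i,t}}\mid\cH_t]
\le\ip{G_t(q_t)}{q_t}+2\gamma\int_0^1\nu(\lambda)\ip{\lambda q_t}{\nabla\tf_t(\lambda q_t)}\,d\lambda .
\]
The last integral is at most $\tf_t(q_t)$, by \eqref{eq:euler} and monotonicity.

Let $y_t$ be the marginals of $\pi'$. With all sums restricted to settled rounds, define
\[
\bar M=\E\sum_tM_t(q_t),\qquad
U_x=\E\sum_t\sum_{i\in\cG_t}\ip{g_{i,t}}{x_{i,t}},\qquad
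U_y=\E\sum_t\sum_{i\in\cG_t}\ip{g_{i,t}}{y_{i,t}}.
\]
Each round is settled with probability at least $1-\gamma$. An agent outside $\cG_t$ contributes at most $B$ to $\ip{G_t(q_t)}{y_t}$. Applying Lemma~\ref{lem:thin} at $q_t$ and using \eqref{eq:bad},
\begin{equation}\label{eq:pg}
\begin{aligned}
(1-\gamma)J(\pi')&\le\bar M+U_y/\theta+BN(T_0+H+2),\\
\bar M+U_x&\le(1+2\gamma)J(\pi)/\alpha_n .
\end{aligned}
\end{equation}

\paragraph{Learning across blocks.}
For a good agent, replacing $P_i$ by $\hat P_i$ changes $b(y_{i,t})$ by at most $2\kappa\le\delta/(2D)$. This is the tolerance in Lemma~\ref{lem:comp} for steering time $2D$. As in the proof of Theorem~\ref{thm:main}, the quantities $\cC_i$ of the good agents therefore sum to at most $4N+2\cP_T(\pi')$.

Take the flows $w_t$ of Lemma~\ref{lem:comp}. Gains are at most $B/\delta$, so replacing $y_{i,t}$ by $(1+\gamma)w_t$ costs at most $4BD\cC_i/\delta$. Replacing $w_t$ by its value at the start of the block costs at most $4BH\cC_i/\delta$ and does not increase its path length. Apply Lemma~\ref{lem:md} to the block sums with $\bar B=BH/\delta$. All these steps are pathwise, and $D\le H$, so
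\[
U_y\le(1+\gamma)(1+2\gamma)U_x+O\Big(\frac{BH\Lambda}{\gamma\delta}\big(N+\cP_T(\pi')\big)\Big).
\]
Insert this into \eqref{eq:pg}. Since $\frac{(1-\gamma)(1-2\gamma)}{(1+\gamma)(1+2\gamma)^2}\ge1-8\gamma$, we obtain
\[
J(\pi)\ge(\alpha_n-\epsilon)J(\pi')-O\Big(\frac{BH\Lambda}{\gamma\delta}\big(N+\cP_T(\pi')\big)+BNT_0\Big).
\]
Finally, $H=O(D\Lambda/\epsilon)$, $1/\delta=O(mD/\epsilon)$ and $1/\kappa=O(mD^2\Lambda/\epsilon^2)$. Hence $T_0=O(m^5D^5\Lambda^2\epsilon^{-4}\log(2mT))$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Dynamics.}
Let $d=\lfloor D/2\rfloor$, $r=\lfloor\log_k\sqrt{m/2}\rfloor\ge1$ and $L=k^r$. All agents are always active. Each has $L$ sites, labelled by the words in $[k]^r$. A one-way corridor with $d-1$ intermediate states leads to each site. At a site the agent may stay or enter any corridor, so a trip takes exactly $d$ steps. There are $L(L+d)\le m$ pairs. From any state the agent can finish its corridor, wait, and then reach any prescribed state, in exactly $D$ steps overall. So Assumption~\ref{ass:steer} holds with $\ell=D$ and $p=1$.

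\paragraph{Utilities.}
There are $K$ phases, after which the utility is zero. Each phase has $2d$ rounds of zero utility followed by $r$ windows of $d$ rounds. The phases fit, because $(r+2)d\le2D\log m$. For each agent and phase, draw an independent uniform target word. In window $j$ the agent earns $B$ for each round spent at a site that shares its first $j$ letters with the target. Utilities add over pairs, so they are monotone and submodular.

\paragraph{The learner.}
During a window an agent can occupy at most one site. That site is determined by its state at the start of the window, which is independent of the $j$th target letter. The learner's expected total is therefore at most $BNKdr/k$.

\paragraph{The comparator.}
In each phase, each agent not already at its target departs for it in a uniformly random one of the first $d$ rounds, and then stays there. This earns the maximum $BNKdr$. Within a phase, the marginal of staying at the old site decreases from $1$ to $0$, and that of staying at the target increases from $0$ to $1$. Each of the $d$ transit pairs goes from $0$ to $1/d$ and back. Hence $\cP_T(\pi^\star)\le4NK$.

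Some choice of the targets therefore has $\alpha$-regret at least $\frac\alpha2BNKdr$. To finish, use $d\ge D/3$, $NK\ge(N+\cP)/5$, and $r\ge\log m/(6\log k)$, which holds since $r\ge1$ and $m\ge8$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Each agent is \emph{charged} or \emph{empty}, starts empty, and may \emph{wait} or \emph{fire}. A charged agent that waits remains charged. Any other agent is charged in the next round with probability $1/N$. The utility of a set is $1$ if it contains a pair (charged, fire), and $0$ otherwise. Firing shows that Assumption~\ref{ass:steer} holds with $\ell=1$ and $p=1/N$.

\paragraph{The comparator.}
The charged agent of lowest index fires, and all others wait. The joint chain is irreducible and aperiodic, since the all-empty state has a self-loop and communicates with every state. It converges geometrically, so $\cP_T(\pi')=O_N(1)$.

In stationarity, let $X$ be the number of charged agents and let $X'=(X-1)_+$. The next count is $X'+\zeta$, where $\zeta\sim\mathrm{Bin}(N-X',1/N)$. Equality of first moments gives
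\[
\Pr(X>0)=\E\zeta=1-\E X'/N.
\]
Since $X^2=X'^2+2X'+\mathbf 1\{X>0\}$, equality of second moments gives
\[
2\,\E[X'^2]/N=\E[\zeta(\zeta-1)]\le1.
\]
Thus $\Pr(X=0)\le1/\sqrt{2N}$, which proves the bound on $J(\pi')$.

\paragraph{Synchronized policies.}
Fix one of the intervals, of length $L$, and condition on the seed and the history at its start. Call a charge \emph{fresh} if it is acquired after that start. For a given agent, let $r_t$ be the probability of holding a fresh charge in round $t$, and let $u_t\le r_t$ be the probability of firing one. Then
\[
1-r_{t+1}\ge(1-1/N)(1-r_t+u_t),
\qquad
(1-r_t+u_t)(1-u_t)\ge1-r_t .
\]
Hence $(1-u_t)(1-r_{t+1})\ge(1-1/N)(1-r_t)$. Since $r_t=0$ in the first round, multiplying over the interval gives $\prod_t(1-u_t)\ge(1-1/N)^L$.

By independence across agents and the AM--GM inequality, the expected number of rounds in which no fresh charge is fired is
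\[
\sum_t\prod_i(1-u_{i,t})\ \ge\ L\Big(\prod_{i,t}(1-u_{i,t})\Big)^{1/L}\ \ge\ L(1-1/N)^N .
\]
Charges that are not fresh earn at most $N$ in the interval. Summing over the at most $S$ intervals completes the proof. \qed

\end{document}
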